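# The Price of Ignoring Uncertain Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each voter's uncertain preferences form a distribution over rankings, and that she reports only a ranking that minimizes her own expected distance. For every metric on rankings, a median of the reports is known to be a 3-approximation to the optimal expected sum of distances. We ask how far randomized rules can improve this factor. For maximum displacement and the Cayley distance, we show that the best achievable factor tends to 3 as the number of alternatives grows. For every metric of negative type, including the Kendall tau distance, we achieve $(3+\sqrt2)/2\approx2.207$, and we construct neutral metrics showing that this constant is optimal for the class. For the Ulam distance, the best factor is bounded away from 3.

## 1 Introduction

A ballot asks for one ranking, even if the voter is unsure what she prefers. Procaccia and Shah (2016) model such a voter by a distribution over rankings, and evaluate a social ranking by its expected total distance from the voters' actual preferences. They prove that discarding the distributions costs at most a factor of 3. Specifically, if the metric $d$ is neutral and each distribution decreases monotonically around a central ranking, then a median of the central rankings is a 3-approximation.

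Their accompanying lower bound is $1+\mathrm{diam}(d)/\mathrm{avg}(d)$, where $\mathrm{avg}(d)$ is the average distance between two rankings. It equals 3 for the Kendall tau distance, but tends to 2 for maximum displacement and the Cayley distance. More importantly, it concerns one particular rule. A designer knows the metric, may output a ranking that nobody reported, and may randomize. We would like to know *how much of the loss is due to the rule, and how much is due to the missing information.*

**Our approach.** We allow arbitrary distributions, and assume that each voter reports a ranking that is best for her in expectation. This includes the monotonic model, and the guarantee of 3 remains valid. The *price of ignoring uncertainty* under a metric is the best approximation ratio of a randomized rule that sees only the reports. It always lies between 2 and 3.

**Our results.** We consider seven classical metrics on rankings, and show that the price tends to 3 for exactly two of them.

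For maximum displacement, the price tends to 3 even with monotonic votes (Theorem 1). Hence, under the hypotheses of Procaccia and Shah, no rule guarantees a smaller constant. For the Cayley distance, the price tends to 3 with general votes (Theorem 2). This construction uses the dihedral group, and its analysis combines percolation on a multigraph with an additive argument.

The Kendall tau, footrule, Spearman and Hamming distances have negative type. We determine the worst-case price over all metrics of negative type: it is exactly $(3+\sqrt2)/2$ (Theorem 3). The upper bound comes from an explicit rule. The lower bound uses monotonic votes and neutral metrics built for the purpose. Finally, the price of the Ulam distance is at most $3-10^{-7}$ (Theorem 4).

**Additional related work.** The constants 2 and 3 are familiar from metric distortion (Anshelevich and Postl 2017). Lower bounds approaching 3 are known there for randomized rules that see only top choices (see Kempe 2020), and for voting by districts (Abam et al. 2025). In those results an adversary chooses a metric that is hidden from the rule. Feldman, Fiat, and Golomb (2016) make the candidates' locations public, but their lower bound approaching 3 is for truthful mechanisms. Our metric is fixed and public, and our rules are unrestricted.

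The closest mathematical work is that of Naor and Oleszkiewicz (2019). They study the smallest $C$ such that $\inf_z\mathbb E[d(X,z)+d(Y,z)]\le C\,\mathbb E\,d(X,Y)$ for independent $X$ and $Y$. They find $C=2$ in $L_1$, and $C=3$ in general, with complete bipartite graphs as witnesses. In our terms, this concerns voters who are split evenly between two rankings. Our Cayley example realizes the same bipartite pattern approximately, and the difficulty is to exclude every other permutation as a good compromise. Theorem 3 shows that richer uncertainty raises the constant for $\ell_1$ metrics above 2.

## 2 Model

Let $\mathcal L(A)$ be the set of rankings of a set $A$ of $m\ge2$ alternatives. We view a ranking as a bijection from positions to alternatives. A metric $d$ on $\mathcal L(A)$ is *neutral* if it is invariant under relabeling the alternatives. The following metrics are neutral (see Diaconis 1988).

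- The *Kendall tau* distance counts the pairs that are ordered differently. The *Hamming* distance counts the alternatives whose positions differ.
- The *footrule*, *Spearman* and *maximum displacement* distances are the $\ell_1$, $\ell_2$ and $\ell_\infty$ distances between the vectors of positions.
- The *Cayley* distance is $m-\mathrm{cyc}(\sigma^{-1}\tau)$, where $\mathrm{cyc}$ counts cycles. It is the number of arbitrary swaps needed to turn $\sigma$ into $\tau$.
- The *Ulam* distance is the least number of alternatives whose deletion makes the two rankings agree.

There are $n$ voters. The *vote* of voter $i$ is a distribution $D_i$ over rankings. Her cost for a ranking $\rho$ is $f_i(\rho)=\mathbb E_{X\sim D_i}d(\rho,X)$, and the objective is $h(\rho)=\sum_i f_i(\rho)$. We extend both functions to lotteries by taking expectations. The *report* $\sigma_i^*$ of voter $i$ is a minimizer of $f_i$.

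Following Procaccia and Shah, we call $D_i$ *monotonic* if $d(\sigma,\sigma_i^*)<d(\sigma',\sigma_i^*)$ implies $D_i(\sigma)\ge D_i(\sigma')$. They observe that, for neutral $d$, this condition already makes $\sigma_i^*$ a minimizer of $f_i$. Note that a uniform distribution over $\sigma_i^*$ and any set of its nearest neighbors is monotonic.

A *rule* maps the reports to a lottery $Q$ over rankings. It has *ratio* $C$ if $h(Q)\le C\min_\tau h(\tau)$ for all $n$, all votes, and all reports consistent with those votes. The *price* $P(d)$ is the infimum of the achievable ratios. We write $P_{\rm mon}(d)$ for the price when votes must be monotonic, so $P_{\rm mon}(d)\le P(d)$ for neutral $d$.

The bound of Procaccia and Shah extends to $P(d)\le3$. Indeed, if $\rho$ minimizes $\sum_i d(\rho,\sigma_i^*)$, then for every $\tau$,
$$h(\rho)\le\sum_i\big(d(\tau,\sigma_i^*)+f_i(\sigma_i^*)\big)\le\sum_i\big(f_i(\tau)+2f_i(\sigma_i^*)\big)\le3h(\tau).$$
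In the other direction, let two voters report a closest pair of distinct rankings. One voter is certain, the other is split evenly between the two rankings, and the rule does not know which is which. This standard example forces ratio 3 on deterministic rules, but only ratio 2 on randomized ones.

All our lower bounds use the following averaging argument.

**Lemma 1.** *Consider finitely many scenarios $j$, each an assignment of votes with objective $h_j$, and all consistent with the same reports. Suppose that $\min_\tau h_j(\tau)\le bn$ for every $j$, where $b>0$. Suppose also that $\mathbb E_j h_j(\rho)\ge an$ for every ranking $\rho$, where $j$ is uniform. Then no rule has ratio below $a/b$ on these scenarios.*

*Proof.* The rule returns the same lottery $Q$ in all scenarios. Since $\mathbb E_jh_j(Q)\ge an$, some scenario has $h_j(Q)\ge an$. ■

The bounds do not depend on how voters break ties. Mixing a vote with an arbitrarily small point mass at $\sigma_i^*$ makes the report the unique minimizer, and preserves monotonicity.

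## 3 When Randomization Does Not Help

### 3.1 Maximum Displacement

Our first example amplifies a small obstruction, namely a Condorcet cycle placed between two extra alternatives.

**Theorem 1.** *For maximum displacement on $m\ge7$ alternatives, $P_{\rm mon}(d)\ge3-9\,(8/9)^{\lfloor m/7\rfloor}$.*

*Proof.* Take five alternatives $u,a_0,a_1,a_2,v$, with indices in $\mathbb Z_3$. Define the orders
$$
\begin{aligned}
R_k&=(u,a_k,a_{k+1},a_{k+2},v),\\
M_{k,k}&=(a_k,u,a_{k+1},v,a_{k+2}),\\
M_{k,k+1}=M_{k+1,k}&=(u,a_{k+1},a_k,a_{k+2},v).
\end{aligned}
$$
For all $k,l\in\mathbb Z_3$, the order $M_{k,l}$ is at distance 1 from both $R_k$ and $R_l$.

Let $t=\lfloor m/7\rfloor$. Form $t$ blocks of five alternatives and $t$ blocks of two, each occupying a fixed interval of positions. Put any remaining alternatives at the bottom, in a fixed order.

There is one voter for each $i\in\mathbb Z_3^t$. She reports the order $R_{i_s}$ in the $s$-th large block, and a default order in each small block. There is also one scenario for each $j\in\mathbb Z_3^t$. Let $\mathcal X_{ij}$ consist of the $2^t$ rankings that use $M_{i_s,j_s}$ in the $s$-th large block, for every $s$, and order the small blocks arbitrarily. In scenario $j$, the vote of $i$ is uniform over $\mathcal X_{ij}\cup\{\sigma_i^*\}$.

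Every member of $\mathcal X_{ij}$ is at distance 1 from both $\sigma_i^*$ and $\sigma_j^*$. Hence the votes are monotonic, and $h_j(\sigma_j^*)\le(1+2^{-t})n$.

Now fix any ranking $\rho$, which need not respect the blocks. Consider a large block. Say that $\rho$ *fits* $M_{k,l}$ if it places each of the five alternatives within 2 of its position under $M_{k,l}$. The alternative $a_k$ is first in $M_{k,k}$ and fifth in $M_{k+1,k+1}$. To fit all three orders $M_{k,k}$, the ranking $\rho$ would therefore have to place $a_0$, $a_1$ and $a_2$ all in the middle position of the block. So $\rho$ fits $M_{k,l}$ for at most eight of the nine pairs $(k,l)$.

Draw $i$ and $j$ uniformly and independently, and draw $X$ from the vote of $i$ in scenario $j$. The pairs $(i_s,j_s)$ are independent, so
$$\Pr[d(\rho,X)\le2]\le(8/9)^t+2^{-t}\le2x,\qquad\text{where }x=(8/9)^t.$$
The theorem is trivial if $x\ge1/2$. Otherwise, Lemma 1 gives the lower bound $3(1-2x)/(1+x)\ge3-9x$. ■

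### 3.2 The Cayley Distance

The preceding argument works because one bad block determines the distance. The Cayley distance adds up over blocks, so it calls for a global construction.

**Theorem 2.** *For the Cayley distance on $m$ alternatives, $P(d)\ge3-O(\log\log m/\log m)$. The bound holds with $n=m$ voters.*

We begin with a lemma about cycles. If $r$ is a product of disjoint transpositions and $S$ is a subset of them, let $r_S$ be the product of those in $S$.

**Lemma 2.** *Let $\alpha$ and $r$ be permutations that generate a transitive group on a finite set, where $r$ is a product of $e$ disjoint transpositions. Let $\beta=\alpha r$, and let $S$ be a uniformly random subset of the transpositions. Then $\mathbb E\,\mathrm{cyc}(\alpha r_S)\le e/2+1$. The bound improves to $e/2$ if all of the following hold:*

1. *None of $\alpha$, $\beta$ and $r$ has a fixed point.*
2. *No transposition of $r$ has both its points in one cycle of $\alpha$.*
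3. *Neither $\alpha^2$ nor $\beta^2$ is the identity.*

*Proof.* We use the multigraph familiar from the theory of maps (Lando and Zvonkin 2004). Its $v$ vertices are the cycles of $\alpha$. Each transposition of $r$ is an edge between the cycles containing its two points. By transitivity, the multigraph is connected.

Let $k(S)$ be the number of components of the spanning subgraph with edge set $S$. The transpositions commute, so we may first multiply $\alpha$ by those in a spanning forest of this subgraph. Each of them merges two cycles, which leaves $k(S)$ cycles. Each of the other $|S|-v+k(S)$ transpositions adds at most one cycle. Thus
$$\mathrm{cyc}(\alpha r_S)\le|S|+2k(S)-v.\tag{1}$$
Using only the edges of a spanning tree gives $\mathbb E\,k(S)\le v-(v-1)/2$. Together with (1), this proves the first bound.

Now assume the three conditions. The degree of a vertex is the length of the corresponding cycle. All degrees are therefore at least 2, and one is at least 3, so $e\ge v+1$. There are no loops, so $v\ge2$.

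*Case $v=2$.* By (1), $\mathrm{cyc}(\alpha r_S)\le|S|$ whenever $S$ is nonempty. The empty set exceeds this bound by 2, and we show that the full set compensates. The permutation $\beta$ acts on $2e$ points, has no fixed point, and has a cycle of length at least 3. Hence $\mathrm{cyc}(\beta)<e$. Also $\mathrm{cyc}(\beta)\equiv\mathrm{cyc}(\alpha)+e\equiv e\pmod2$, so $\mathrm{cyc}(\beta)\le e-2$. The expectation is thus at most $\mathbb E|S|=e/2$.

*Case $v\ge3$.* Fix a spanning tree. There are at least two edges outside it. They cannot all be parallel to one tree edge, since the tree has a leaf that is not an endpoint of that edge, and this leaf would have degree 1. We can therefore add two edges to the tree without creating three parallel edges. Call the result $H$.

Either $H$ has exactly two cycles, each of length at least 2, or it has exactly three, of lengths at least 2, 3 and 3. In both cases, the expected number of cycles of $H$ contained in $S$ is at most $1/2$. The number of components of a graph is at most its number of vertices, minus its number of edges, plus its number of cycles. Consequently,
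$$\mathbb E\,k(S)\le\mathbb E\,k(S\cap H)\le v-\frac{v+1}2+\frac12=\frac v2,$$
and (1) completes the proof. ■

*Proof of Theorem 2.* Identify both positions and alternatives with $\mathbb Z_m$. Voter $i\in\mathbb Z_m$ reports the rotation $\sigma_i^*(x)=x+i$. Scenario $j\in\mathbb Z_m$ is associated with the reflection $\tau_j(x)=j-x$. The permutation
$$r=(\sigma_i^*)^{-1}\tau_j:\ x\mapsto j-i-x$$
is a product of $e\le m/2$ disjoint transpositions, and has at most two fixed points. In scenario $j$, the vote of $i$ is the distribution of $\sigma_i^*r_S$ for a uniformly random $S$.

This vote has $f_i(\sigma_i^*)=f_i(\tau_j)=e/2$. The rankings given by $S$ and by its complement are at distance $e$, so every ranking costs at least $e/2$ by the triangle inequality. Hence the reports are consistent with every scenario, and $h_j(\tau_j)\le nm/4$.

Fix a ranking $\rho$, and draw $i$ and $j$ uniformly and independently. Put $\alpha=\rho^{-1}\sigma_i^*$ and $\beta=\alpha r=\rho^{-1}\tau_j$. Call an orbit of the group generated by $\alpha$ and $r$ *bad* if the restrictions to it violate a condition of Lemma 2. Let $B$ be the number of bad orbits. Applying the lemma to each orbit gives
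$$\frac1n\,\mathbb E_jh_j(\rho)=m-\mathbb E\,\mathrm{cyc}(\alpha r_S)\ge\frac{3m}4-\mathbb E B.\tag{2}$$

It remains to bound $\mathbb EB$. Let $K$ be a positive integer. At most $m/K$ orbits have more than $K$ points. Call the other orbits *small*.

*Condition 1.* For each $x$, both $\alpha(x)$ and $\beta(x)$ are uniform. The expected total number of fixed points of $\alpha$, $\beta$ and $r$ is therefore at most 4.

*Condition 2.* Given $i$, the permutation $\alpha$ is fixed while $r(x)$ is uniform. If the $\alpha$-cycle of $x$ has at most $K$ points, it contains $r(x)$ with probability at most $K/m$. So in expectation at most $K$ small orbits violate this condition.

*Condition 3 for $\alpha$.* Give each point $x$ the color $\chi(x)=\rho(x)+x$. Call a color *popular* if at least $m/K$ points have it. There are at most $K$ popular colors, and they depend only on $\rho$.

Suppose that $\alpha^2(x)=x$, and let $y=\alpha(x)$. Then $\rho(y)=x+i$ and $\rho(x)=y+i$. It follows that
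$$\chi(\alpha(x))=\chi(x)\qquad\text{and}\qquad r\alpha(x)=x+j-\chi(x).\tag{3}$$
If $\chi(x)$ is unpopular, the first equality has probability less than $1/K$. Thus in expectation at most $m/K$ orbits on which $\alpha^2$ is the identity contain a point of unpopular color.

Now take a small orbit on which $\alpha^2$ is the identity and all colors are popular. Sum the second equality in (3) around a cycle of $r\alpha$ in this orbit, of length $\ell\le K$. We find that $\ell j$ is a sum of $\ell$ popular colors. There are at most $K^\ell$ such sums, and each allows at most $\ell$ values of $j\in\mathbb Z_m$. So such an orbit can exist for at most $K^{K+2}$ values of $j$, and these values depend only on $\rho$. Since there are never more than $m$ orbits, their expected contribution is at most $K^{K+2}$.

*Condition 3 for $\beta$.* Use the color $\chi'(x)=\rho(x)-x$. If $\beta^2(x)=x$, then $\chi'(\beta(x))=\chi'(x)$ and $r\beta(x)=x-i+\chi'(x)$. The same argument applies with $i$ in place of $j$.

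Altogether,
$$\mathbb EB\le3m/K+K+4+2K^{K+2}.$$
For large $m$, take $K=\lfloor\ln m/(2\ln\ln m)\rfloor$, so that $K^K\le\sqrt m$. Then $\mathbb EB=O(m\log\log m/\log m)$. The theorem follows from (2) and Lemma 1. ■

## 4 When Randomization Helps

### 4.1 Metrics of Negative Type

A metric has *negative type* if $d(\sigma,\tau)=\|\psi(\sigma)-\psi(\tau)\|^2$ for some map $\psi$ into Euclidean space. Every finite metric that embeds isometrically in $\ell_1$ or $\ell_2$ has this property (Deza and Laurent 1997). This covers the Kendall tau, footrule, Spearman and Hamming distances.

For lotteries $Q$ and $Q'$, let $d(Q,Q')$ be the expected distance between independent draws. Let $\pi$ be the empirical distribution of the reports. Our rule adds a reward for dispersion to the median objective.

**Theorem 3.** *Let $C^*=(3+\sqrt2)/2$.*

1. *For every metric $d$ of negative type, the rule that returns a lottery $Q$ minimizing*
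$$d(Q,\pi)-\left(1-\tfrac1{\sqrt2}\right)d(Q,Q)$$
*has ratio $C^*$.*
2. *For every $\epsilon>0$, there are a set $A$ and a neutral, $\ell_1$-embeddable metric $d$ on $\mathcal L(A)$ with $P_{\rm mon}(d)\ge C^*-\epsilon$.*

For part 2 we will find a bad configuration of sets and turn it into a neutral metric. Neutrality forces us to add many points, and none of them may be a useful compromise. The next lemma achieves this. It adapts the $\mathbb Z_2$-homology covers used by Arzhantseva, Guentner, and Špakula (2012).

Let $Y$ be a family of subsets of a finite, positively weighted ground set. For $T\subseteq Y$, let $\|T\|$ be the weight of the symmetric difference of the members of $T$. The distance between distinct $X,X'\in Y$ is $\|\{X,X'\}\|$.

**Lemma 3.** *Suppose that $|Y|\ge4$ and that $\|T\|>0$ for every nonempty $T\subseteq Y$. Then, for some $A$, the family $Y$ embeds isometrically in a neutral, $\ell_1$-embeddable metric $d$ on $\mathcal L(A)$ such that:*

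*(a) the smallest positive distance is the same as in $Y$;*

*(b) for each ranking $\rho$, some $Z\in Y$ satisfies $d(\rho,X)\ge d(Z,X)$ for all $X\in Y$.*

*Proof.* We write $+$ for symmetric difference. Let $\Delta$ be the diameter of $Y$. Choose an integer $L$ with $L\|T\|\ge\Delta$ for all nonempty $T$. Free groups are residually finite, so there is a finite group $G$ with generators $(g_X)_{X\in Y}$ in which no nonempty reduced word of length at most $2L$ equals 1.

Form a bipartite graph on two copies of $G$, called *points* and *lines*. For each $X\in Y$, an edge labeled $X$ joins the line $\ell$ to the point $\ell g_X$. A cycle spells a reduced word equal to 1, so every cycle meets more than $L$ lines. The group $G$ acts on this graph by left multiplication and preserves labels.

For an edge set $c$, let $c_\ell\subseteq Y$ be the set of its labels at the line $\ell$, and put $\|c\|=\sum_\ell\|c_\ell\|$. Let $\Gamma$ consist of the pairs $(g,c)$ such that the vertices of odd degree in $c$ are exactly the points in $\{1\}+\{g\}$. This is a finite group under
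$$(g,c)(g',c')=(gg',\,c+gc').$$
The formula $d((g,c),(g',c'))=\|c+c'\|$ defines a left-invariant metric on $\Gamma$. It is a weighted symmetric-difference metric on subsets of $|G|$ disjoint copies of the ground set.

Fix $X_0\in Y$ and the line $\ell_0=g_{X_0}^{-1}$. Let $c^X$ be the edge set with labels $\{X_0\}+\{X\}$ at $\ell_0$ and no edges elsewhere. The map $X\mapsto(\ell_0g_X,c^X)$ embeds $Y$ isometrically in $\Gamma$.

We first verify (a) and (b) in $\Gamma$. For two distinct elements, $c+c'$ is nonempty and has at most two vertices of odd degree. If it contains a cycle, its norm is at least $\Delta$. Otherwise it is a path between two points, and any line on this path contributes a positive distance of $Y$. This proves (a).

For (b), let $\rho=(g,c)$. The edge sets $c+c^X$, for $X\in Y$, agree away from $\ell_0$. If one of them contains a cycle, they all meet at least $L$ lines. Then $d(\rho,X)\ge\Delta$ for all $X$, and any $Z$ works.

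Otherwise each $c+c^X$ is a path or is empty. The set $T=c_{\ell_0}+\{X_0\}$ has odd size, and $|T+\{X\}|\le2$ for all $X\in Y$. Since $|Y|\ge4$, this forces $T=\{Z\}$ for some $Z$. The line $\ell_0$ alone then contributes $d(Z,X)$ to $d(\rho,X)$.

Finally, regard $\Gamma$ as a subgroup of the symmetric group on $m=|\Gamma|$ letters, and identify that symmetric group with $\mathcal L(A)$. Let $W\ge\Delta$ be the total weight of the $|G|$ copies of the ground set. Define $d(\sigma,\tau)=d(1,\sigma^{-1}\tau)$ if $\sigma^{-1}\tau\in\Gamma$, and $d(\sigma,\tau)=W$ otherwise. This function is neutral and retains (a) and (b).

To embed it in $\ell_1$, give each left coset of $\Gamma$ its own coordinates. Within a coset, represent each subset by half its weighted indicator vector, followed by half that of its complement. This preserves distances within cosets. All vectors have norm $W/2$, so distances between cosets equal $W$. ■

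*Proof of Theorem 3.* We start with part 1. If two lotteries have means $q,q'$ and variances $V,V'$ under $\psi$, their expected distance is $\|q-q'\|^2+V+V'$. Let $Q$ have mean $q$ and variance $V$, and let $\pi$ have mean $x$. Up to a positive factor and an additive constant, the rule minimizes
$$V+(1+\sqrt2)\|q-x\|^2.$$

Take a minimizer, and translate $\psi$ so that $q=0$. Fix a ranking $\tau$ and let $b=\psi(\tau)$. The derivative of the objective along $(1-\epsilon)Q+\epsilon\tau$ is nonnegative at $\epsilon=0$, so
$$\|b\|^2-V-2(1+\sqrt2)\langle x,b\rangle\ge0.\tag{4}$$
This holds for every $\tau$. Averaging it over the reports, with $a_i=\psi(\sigma_i^*)$, gives
$$\frac1n\sum_i\|a_i\|^2\ge V.\tag{5}$$

Consider voter $i$, whose vote has mean $y$ and variance $s$. Her report is at least as good for her as $\tau$. It is also at least as good as an independent draw from her own vote, which costs $2s$. Hence
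$$\|a_i-y\|^2\le\|b-y\|^2\qquad\text{and}\qquad\|a_i-y\|^2\le s.$$
With $w=(a_i+b)/2$, these inequalities yield
$$
\begin{aligned}
C^*f_i(\tau)-s&=C^*\|b-y\|^2+(C^*-1)s\\
&\ge(C^*-\tfrac12)\big(\|a_i-y\|^2+\|b-y\|^2\big)\\
&=(2+\sqrt2)\big(\|y-w\|^2+\tfrac14\|a_i-b\|^2\big).
\end{aligned}
$$
Since $\frac1{2+\sqrt2}+\frac1{\sqrt2}=1$, the Cauchy–Schwarz inequality gives
$$f_i(Q)-s=V+\|y\|^2\le V+(2+\sqrt2)\|y-w\|^2+\sqrt2\,\|w\|^2.$$
Subtracting and expanding, we obtain
$$f_i(Q)-C^*f_i(\tau)\le V-\tfrac12\|a_i\|^2-\tfrac12\|b\|^2+(1+\sqrt2)\langle a_i,b\rangle.$$
By (4) and (5), the average of the right-hand side over $i$ is at most zero. This proves part 1.

For part 2, let $p=1/\sqrt2$ and $z=(2p-1)^2=3-2\sqrt2$, and let $n$ be large. Take disjoint blocks $B_1,\dots,B_n$, each of weight 1. For distinct $i,j\in\{1,\dots,n\}$ and each $t\in\{1,\dots,n\}$, form a set $X_{ijt}$ from three pieces: a part of $B_i$, a part of $B_j$, and a private element of weight $z$. We make each block a finite product probability space, so that the parts taken from it are independent events of probability $p$.

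Let $Y$ consist of the blocks and the sets $X_{ijt}$. The symmetric difference of a nonempty subfamily either contains a private element or is a nonempty union of blocks. So Lemma 3 applies, and we identify $Y$ with its image.

Put $\lambda=1+z=4-2\sqrt2$. The set $X_{ijt}$ is at distance $(1-p)+p+z=\lambda$ from both $B_i$ and $B_j$. Two such sets that use the same two blocks are at distance $4p(1-p)+2z=\lambda$. All other distances in $Y$ are at least $2p>\lambda$. By (a), $\lambda$ is the smallest positive distance in $\mathcal L(A)$.

Voter $i$ reports $B_i$. In scenario $j$, voter $j$ is certain, and each voter $i\ne j$ is uniform over $B_i,X_{ij1},\dots,X_{ijn}$. These votes are monotonic, and $h_j(B_j)\le(\lambda+1/n)n$.

Fix a ranking $\rho$, and take $Z$ from (b). The set $Z$ has weight at least 1 and meets at most two blocks. Draw $i$ and $j$ uniformly and independently, and draw $X$ from the vote of $i$ in scenario $j$. With probability at least $1-6/n$, we have $i\ne j$ and $X\ne B_i$, and $Z$ meets neither $B_i$ nor $B_j$. In that event $Z$ and $X$ are disjoint, so
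$$d(\rho,X)\ge d(Z,X)\ge1+2p+z=4-\sqrt2.$$
By Lemma 1,
$$P_{\rm mon}(d)\ge\frac{(1-6/n)(4-\sqrt2)}{4-2\sqrt2+1/n},$$
which tends to $C^*$ as $n$ grows. ■

### 4.2 Special Case: The Ulam Distance

For the remaining metric, we adapt a dichotomy that Chakraborty, Das, and Krauthgamer (2021) used to approximate Ulam medians. Either the same alternatives are often displaced, so that the triangle inequality is wasteful, or most alternatives have a consensus order. We have not optimized the constant.

**Theorem 4.** *For the Ulam distance on any number of alternatives, $P(d)\le3-10^{-7}$.*

*Proof.* Let $\delta=10^{-7}$ and $\eta=1/150$, and fix the reports. Consider the game in which the rule picks $\rho$, an adversary picks $\omega=(\tau,D_1,\dots,D_n)$ consistent with the reports, and the rule pays $h(\rho)-(3-\delta)h(\tau)$. The consistent votes form a polytope, so the adversary needs only finitely many strategies. By the minimax theorem, it suffices to find a ranking with nonpositive expected payment against each distribution of $\omega$.

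Draw $\omega$, an independent uniform voter $i$, and $X\sim D_i$. Let $\mu=\mathbb E\,d(\tau,X)$. Suppose for contradiction that $\mathbb E\,d(\rho,X)>(3-\delta)\mu$ for every $\rho$. The same then holds for any random ranking that is independent of $X$.

Let $S$ be a smallest set whose deletion makes $X$ agree with $\tau$. Let $T$ be such a set for $X$ and $\sigma_i^*$, and let $U=S\cup T$. Then $\mathbb E|T|\le\mathbb E|S|=\mu$, and $\sigma_i^*$ agrees with $\tau$ outside $U$.

Keep $\omega$ and resample the voter and her ranking, obtaining $i'$, $S'$ and $T'$. The report $\sigma_{i'}^*$ is independent of $X$, and agrees with it outside $S\cup S'\cup T'$. Therefore $\mathbb E|S\cap S'|\le\delta\mu$. Given $\omega$, the sets $S$ and $S'$ are independent and identically distributed, so $\sum_a\Pr[a\in S]^2\le\delta\mu$. Keeping $i$, resampling $\omega$, and using the new $\tau$ gives the same bound for $T$. Thus $u_a=\Pr[a\in U]$ satisfies
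$$\sum_a u_a^2\le4\delta\mu\le\eta^2\mu/25.\tag{6}$$

Call an alternative $a$ *light* if $u_a\le\eta$. By (6), at most $\mu/25$ alternatives are not light. Orient each light pair so that $x+y\le1$, where $x$ and $y$ are the probabilities that $\sigma_i^*$ and $\tau$ oppose the orientation. These two rankings are independent, and disagree on the pair with probability at most $2\eta$. Hence
$$2\eta\ge x+y-2xy\ge(x+y)/2,$$
so $x,y\le4\eta$. Since $12\eta<1$, the orientation has no directed triangle. Let $\rho$ be a ranking that extends it.

Condition on $i$, and let $\ell_i$ be the distance between $\rho$ and $\sigma_i^*$ on the light alternatives. Apply Mirsky's theorem to the partial order on which these two rankings agree. It partitions the light alternatives into sets $F$, each ordered oppositely by the two rankings, with $\ell_i=\sum_F(|F|-1)$.

Two members of $F$ can both avoid $U$ only if $\tau$ opposes $\rho$ on them, which has probability at most $4\eta$. Let $p_a=\Pr[a\in U\mid i]$. If $|F|=2$, then $\sum_{a\in F}p_a\ge1-4\eta$. If $|F|\ge3$, each triple in $F$ has at least two members in $U$ with probability at least $1-12\eta$, so $\sum_{a\in F}p_a\ge(\frac23-8\eta)|F|$.

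The sets with $|F|\ge2$ contain at most $2\ell_i$ alternatives in total. For $W_i=\{a:p_a\ge\eta\}$, we conclude that
$$\mathbb E\big[|U\cap W_i|\ \big|\ i\big]\ge(\tfrac23-10\eta)\ell_i=0.6\,\ell_i.$$
Conditioning on $\omega$ instead gives a set $W'_\omega$ and the same inequality for $\ell'_\omega$, the distance between $\rho$ and $\tau$ on the light alternatives.

The sets $W_i$ and $W'_\omega$ are independent. By Markov's inequality, each contains $a$ with probability at most $u_a/\eta$. So (6) gives $\mathbb E|W_i\cap W'_\omega|\le\mu/25$, and
$$0.6\,\mathbb E[\ell_i+\ell'_\omega]\le\mathbb E|U|+\mu/25\le2.04\,\mu.$$
Averaging the triangle inequalities through $\sigma_i^*$ and through $\tau$, we get
$$\mathbb E\,d(\rho,X)\le\tfrac12\mathbb E[\ell_i+\ell'_\omega]+\mu/25+\mu\le2.74\,\mu,$$
a contradiction. ■

## 5 Discussion

The best deterministic ratio is 3 for every metric, but the best randomized ratio depends on the geometry. Under maximum displacement and the Cayley distance, with many alternatives, essentially the entire worst-case loss occurs when voters compress their preferences into one ranking.

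Three limitations deserve mention. First, Theorem 3 is tight for a class of metrics. For the Kendall tau distance with arbitrary votes, we only place the price between 2 and $(3+\sqrt2)/2$, and we make no claim about computing the rule efficiently. Second, the votes in Theorem 2 are not monotonic, so that theorem does not determine $P_{\rm mon}$ for the Cayley distance. Third, our monotonic examples give different probabilities to rankings that are equally far from the report. The definition of Procaccia and Shah permits this, but the stricter one of Caragiannis, Procaccia, and Shah (2013) does not, and the prices may be smaller under the latter.
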